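\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Sojourn Time Tails in Processor Shared Queues with Finite Memory Admission Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\rule[1ex]{1\textwidth}{.5pt}\end{center}
\noindent A capacity limit $K$ lightens the sojourn time tail of the $M/M/1$ processor shared queue, at the price of losing some customers. We ask whether the same loss probability could buy a lighter tail. Among admission rules that see only the current queue length it cannot: the capacity limit minimizes the sojourn time in increasing convex order. We then give the rule $m$ memory states, but no knowledge of which customers have left. For fixed traffic intensity $\rho\le1$ and large $K$ we find, up to constant factors, how far the best decay rate exceeds $(1-\sqrt\rho)^2+\sqrt\rho/K$. The excess is $m^{2/3}K^{-4/3}+m^2K^{-2}$ if $\rho<1$ and $m\le K$, and $m^{1/3}K^{-4/3}+mK^{-2}$ if $\rho=1$ and $m\le K^2$. For $\rho>1$, two memory states raise the decay rate from about $1/K$ to order one, but such a gain requires the queue or the number of memory states to be exponentially large.
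\begin{center}\rule[1ex]{1\textwidth}{.5pt}\end{center}

\section{Introduction}\label{section:1}

Under processor sharing (PS) a customer is slowed down by everyone who arrives during its stay. This makes very long sojourns more likely than under first-in first-out service. In the $M/M/1$-PS queue with service rate $1$ and arrival rate $\rho<1$, studied in \cite{COF}, the tail of the sojourn time has exponential decay rate $(1-\sqrt\rho)^2$ rather than $1-\rho$ (see \cite{POL}--\cite{FLA}).

The usual remedy is to refuse some of the arrivals, and the simplest way to do so is to impose a capacity $K$. Knessl \cite{KNE90,KNE93} approximated the sojourn time moments and distribution of this model for large $K$. Zhen and Knessl \cite{ZK09} solved it exactly and expanded its decay rate. In \cite{ZK13} they obtained the low eigenvalues and their eigenvectors. For $\rho<1$ they found that the capacity raises the decay rate by only $\sqrt\rho/K$, plus a term of order $K^{-4/3}$ which comes from an Airy layer of width $K^{2/3}$ below the capacity. A model that refuses customers gradually, through balking, is treated in \cite{ZLK}.

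Each of these papers fixes the admission rule. Here we fix the loss probability and ask which rule has the lightest tail. The Airy layer suggests that something can be gained. During a very long sojourn the queue lingers in this layer and seldom touches the capacity, so the capacity limit seldom acts. A rule with some memory could detect the lingering itself.

We show that, without memory, the capacity limit is exactly optimal for every $K$ and $\rho$. For rules with $m$ memory states and fixed $\rho\le1$, we determine the order of the term that replaces the Airy term. The gain $\sqrt\rho/K$ is first changed at leading order when $m$ is of order $\sqrt K$ if $\rho<1$, and of order $K$ if $\rho=1$. For $\rho<1$, three states already increase the coefficient of $K^{-4/3}$.

Threshold rules are well known to be optimal for mean costs \cite{NAO,STI}. Mean delay under a limit on the rejection rate is studied in \cite{SSX,XU}, where the additional resource is knowledge of the future. Measuring memory by the number of states of a randomized automaton follows Hellman and Cover \cite{HC}. Memory bounds for load balancing appear in \cite{GTZ}, and memory for a controller that cannot see the queue is considered in \cite{HR}. We know of no earlier result on the best sojourn time tail of a PS queue at a given loss probability. One step of our proof for $\rho=1$ adapts the mass movement argument of Paterson, Peres, Thorup, Winkler and Zwick \cite{OVER} for the overhang of a stack of blocks.

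Section \ref{section:2} defines the admission rules, and section \ref{section:3} collects the results. The proofs are in section \ref{section:4}. Section \ref{section:5} gives two numerical examples.

\section{Statement of the problem}\label{section:2}

Customers arrive as a Poisson process of rate $\rho>0$ and have exponential service requirements of mean $1$. We call the number $N(t)$ of customers present the \emph{level}. At level $n\ge1$ departures occur at rate $1$, and each customer is the departing one with probability $1/n$.

An \emph{$m$-state rule} has a memory $J(t)\in\{0,\dots,m-1\}$. At an arrival it admits or refuses the customer and updates $J$. At a departure it updates $J$, without seeing who has left. These choices may be random, with probabilities that depend arbitrarily on the current state $X=(N,J)$. The memory may also jump on its own, at finite rates depending on $X$. We assume that $X$ is irreducible and positive recurrent on its set of states. For the explicit rules below, this set consists of the states reachable from $(0,0)$. Knowledge of $N$ is free, so $m=1$ includes all balking models.

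Let $\pi_n$ be the stationary probability of level $n$, and $\epsilon$ the fraction of arrivals refused. Customers are admitted at level $n$ at rate $\pi_{n+1}$, and hence
\begin{equation}\label{flow}
\pi_{n+1}\le\rho\pi_n,\qquad \rho(1-\epsilon)=1-\pi_0 .
\end{equation}
Put $Z_K=1+\rho+\dots+\rho^K$ for $K\ge1$. We call a rule \emph{$K$-feasible} if it loses no more customers than the queue with capacity $K$:
\begin{equation}\label{feas}
\epsilon\le\rho^K/Z_K,\qquad\text{or equivalently}\qquad \pi_0\le1/Z_K .
\end{equation}
Let $\V$ be the stationary sojourn time of an admitted customer. Its decay rate is
\[
\nu=\sup\{\theta:\ E[e^{\theta\V}]<\infty\},
\]
and $\nu\le1$ because $\V$ is at least the customer's service requirement. Our problem is to estimate
\[
\nu^*(K,m)=\sup\{\nu:\ \text{the rule has $m$ states and is $K$-feasible}\},
\]
which is nondecreasing in $m$.

For the queue with capacity $K$, the level during the sojourn of a tagged customer has the generator $\B=\B(K,\rho)$ given by
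\begin{equation}\label{matB}
(\B f)(n)=\rho f(n+1)+\frac{n-1}{n}f(n-1)-(1+\rho)f(n),\qquad 1\le n\le K,
\end{equation}
with $f(K+1)=f(K)$. This is the matrix of \cite{ZK13}, except that our $n$ includes the tagged customer. The decay rate is the smallest eigenvalue $\nu_0(K,\rho)$ of $-\B$. We write
\[
\gamma=(1-\sqrt\rho)^2 .
\]
By \cite[Theorem 2.2]{ZK09} (see also \cite{ZK13}), as $K\to\infty$ we have $\nu_0\sim1/K$ for fixed $\rho\ge1$, while for fixed $\rho<1$
\begin{equation}\label{airy}
\nu_0(K,\rho)=\gamma+\frac{\sqrt\rho}{K}+\frac{\sqrt\rho\,|r_0|}{K^{4/3}}+O(K^{-5/3}).
\end{equation}
Here $r_0=-2.338\ldots$ is the largest zero of the Airy function. In the proofs we use (\ref{airy}) only to obtain the constant in (\ref{three}).

Throughout, $\rho$ is fixed and $c,C$ are positive constants that depend only on $\rho$. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{Summary of results}\label{section:3}

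\subsection{Rules without memory}

Let $\V^{(K)}$ be the sojourn time in the queue with capacity $K$.

\begin{theorem}\label{t1}
Let $\rho>0$ and $K\ge1$. Every $K$-feasible one-state rule satisfies
\[
E[(\V-t)^+]\ge E[(\V^{(K)}-t)^+],\qquad t\ge0,
\]
with strict inequality unless it is the capacity $K$ rule. In particular $\nu^*(K,1)=\nu_0(K,\rho)$.
\end{theorem}

Among these rules, therefore, the capacity limit minimizes $E[\varphi(\V)]$ for every increasing convex function $\varphi$.

\subsection{The case $\rho<1$}

\begin{theorem}\label{t2}
Let $\rho<1$. For all sufficiently large $K$, uniformly in $1\le m\le K$,
\begin{equation}\label{main<}
\nu^*(K,m)-\gamma-\frac{\sqrt\rho}{K}\ \asymp\ \frac{m^{2/3}}{K^{4/3}}+\frac{m^2}{K^2}.
\end{equation}
Moreover, for all sufficiently large $K$,
\begin{equation}\label{three}
\nu^*(K,3)\ge\gamma+\frac{\sqrt\rho}{K}+\frac{3.2\,\sqrt\rho}{K^{4/3}}.
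\end{equation}
\end{theorem}

Thus $\nu^*(K,m)-\gamma\sim\sqrt\rho/K$ if and only if $m=o(\sqrt K)$. A gain that does not vanish as $K\to\infty$ needs $m$ of order $K$.

The exponents can be understood as follows. A rule can count about $m$ crossings of gaps of width $w$ before it intervenes. So many crossings are rare, and the rule can then afford a capacity that is lower by order $mw$. This adds order $mw/K^2$ to the decay rate. The queue can escape the count only by staying in a strip of width $2w$, which adds order $w^{-2}$. The two effects balance at $w^3=K^2/m$, until $mw$ reaches order $K$. The upper bound in (\ref{main<}) says that no other use of the memory, of randomization or of clocks does better by more than a constant factor.

\subsection{The case $\rho>1$}

\begin{theorem}\label{t3}
Let $\rho>1$. For all $K\ge1$ and $m\ge2$,
\begin{equation}\label{main>}
\min\{\gamma,1\}\le\nu^*(K,m)\le1 .
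\end{equation}
However, a $K$-feasible $m$-state rule whose level never exceeds $M$ has
\begin{equation}\label{cost>}
\nu\le\frac1L+2mM\rho^{L+1-K}\qquad\text{for all integers }1\le L<K .
\end{equation}
In particular $\nu\le(1+o(1))/K$ if $\log(mM)=o(K)$.
\end{theorem}

In \cite{ZK13} the low spectrum for $\rho>1$ consists of one eigenvalue near $1/K$ and a cluster near $\gamma$. One bit of memory removes the isolated eigenvalue, though only by letting the queue become exponentially long.

\subsection{The case $\rho=1$}

\begin{theorem}\label{t4}
Let $\rho=1$. For all sufficiently large $K$, uniformly in $1\le m\le K^2$,
\begin{equation}\label{main=}
\nu^*(K,m)-\frac1K\ \asymp\ \frac{m^{1/3}}{K^{4/3}}+\frac{m}{K^2}.
\end{equation}
\end{theorem}

This is (\ref{main<}) with $m$ replaced by $\sqrt m$. Now $\nu^*(K,m)\sim1/K$ if and only if $m=o(K)$.

We have not determined the best constants in (\ref{main<}) and (\ref{main=}), or whether two states can improve on $|r_0|$ in (\ref{airy}). We also do not treat traffic intensities that vary with $K$.

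\section{Derivations}\label{section:4}

\subsection{Preliminary estimates}

We drive the queue by independent Poisson processes $\Pi^+$ of arrivals and $\Pi^-$ of potential departures, and call $S=\Pi^+-\Pi^-$ the \emph{free walk}. As long as $N>0$, the increment of $N$ is that of $S$ minus the number of refusals. Under $\Pr_x$ the chain starts at $x$, and $\V$ is the remaining sojourn time of a tagged customer who is present. Let $\tau_L$ be the hitting time of level $L$.

\begin{lemma}\label{l1}
Consider any rule. If the state $x$ has positive level, then $\Pr_x[\V>t]=O(e^{-\theta t})$ for every $\theta<\nu$. If $x$ has level greater than $L\ge1$, then $\Pr_x[\tau_L>t]=O(e^{-\delta t})$ for every $\delta<(\nu-1/L)/2$.
\end{lemma}

\begin{proof}
Some path leads from level $0$ to $x$ without returning to level $0$. With positive probability a stationary admitted customer starts this path and is still present at its end. The Markov property gives the first claim.

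On $\{\tau_L>t\}$ the tagged customer survives each departure with probability at least $(1+1/L)^{-1}$. By the Cauchy--Schwarz inequality,
\[
{\Pr}_x[\tau_L>t]^2\le E_x\big[(1+1/L)^{-\Pi^-(t)};\tau_L>t\big]\,E\big[(1+1/L)^{\Pi^-(t)}\big]\le{\Pr}_x[\V>t]\,e^{t/L}.\qedhere
\]
\end{proof}

For an interval $I=\{a,\dots,b\}$ of $w$ positive integers, let $\B_I$ be the matrix given by the formula (\ref{matB}) on $I$, with $f=0$ outside $I$. It is diagonally similar to the symmetric matrix with diagonal $-1-\rho$ and off-diagonal entries $\beta_n=\sqrt{\rho(1-1/n)}$, $a<n\le b$. Let $\theta(I)$ be the smallest eigenvalue of $-\B_I$. Comparison with constant off-diagonal entries gives
\begin{equation}\label{cos}
1+\rho-2\beta_b\cos\frac{\pi}{w+1}\le\theta(I)\le1+\rho-2\beta_a\cos\frac{\pi}{w+1}.
\end{equation}
We have $1-x/2-x^2/2\le\sqrt{1-x}\le1-x/2$ on $[0,1]$, and $4x^2/\pi^2\le1-\cos x\le x^2/2$ on $[0,\pi/2]$. Therefore
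\begin{equation}\label{strip}
\frac1b+\frac{4}{(w+1)^2}\le\frac{\theta(I)-\gamma}{\sqrt\rho}\le\frac1a+\frac1{a^2}+\frac{\pi^2}{w^2}.
\end{equation}

We shall also use the following standard fact. If a finite killed chain has generator $\G$, and $\G f\le-\theta f$ for some $f>0$, then its survival probabilities are $O(e^{-\theta t})$.

\begin{lemma}\label{l2}
Let $\rho\le1$. Then $\nu_0(K,\rho)\ge\gamma+\sqrt\rho/K$ for all $K$, and $\nu_0(K,\rho)\ge\gamma+\sqrt\rho/K+cK^{-4/3}$ for large $K$.
\end{lemma}

\begin{proof}
Let $g$ be the positive eigenvector of $\B(K,1)$, with $g(K+1)=g(K)$, and put $h(n)=\rho^{-n/2}g(n)$. Since $h(K+1)\ge h(K)$, (\ref{matB}) gives $\B(K,\rho)h\le-[\gamma+\sqrt\rho\,\nu_0(K,1)]h$. So it suffices to take $\rho=1$. The matrix $\B(K,1)$ is self-adjoint for the weights $n$, and
\[
\nu_0(K,1)-\frac1K=\min_f\frac{Q(f)}{\sum nf_n^2},\qquad
Q(f)=\sum_{n=1}^K\Big[(n-1)(f_n-f_{n-1})^2+\Big(1-\frac nK\Big)f_n^2\Big]\ge0 .
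\]
Let $K$ be large and $w=\lceil K^{2/3}\rceil$. Then $\sum_{n\le K-w}f_n^2\le KQ/w$. For $n>K-w$, the Cauchy--Schwarz inequality gives $f_n^2\le2f_{n-w}^2+4wQ/K$. Hence $\sum nf_n^2\le K(3K/w+4w^2/K)Q\le CK^{4/3}Q$.
\end{proof}

\subsection{Rules without memory}

We prove Theorem \ref{t1}. Put $q_n=\pi_n/(1-\pi_0)$ for $n\ge1$. This is the law of the level just after an admission, and the admission rate at level $n\ge1$ is $\lambda_n=q_{n+1}/q_n$. By Little's law $E[\V]=\sum nq_n$, which we may assume finite.

Set $u_n(t)=\Pr_n[\V>t]$, $p_n=-u_n'$, $d_1=0$, and $d_n=u_n-u_{n-1}$ for $n\ge2$. The backward equations are
\begin{equation}\label{back}
u_n'=\lambda_nd_{n+1}-\frac{n-1}{n}d_n-\frac{u_n}{n},\qquad u_n(0)=1 .
\end{equation}
When we multiply by $nq_n$ and sum, the terms in $d$ cancel and leave $-\sum q_nu_n=-\Pr[\V>t]$. Thus $E[(\V-t)^+]=\sum nq_nu_n(t)$. For fixed $t$ define
\[
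\Phi(q)=\sum_n nq_n\big(u_n(t)-e^{-t}\big).
\]
This makes sense also when $q$ is not normalized.

\begin{lemma}\label{l3}
If $q$ has support $\{1,\dots,M\}$, then $\partial\Phi/\partial q_M\ge\partial\Phi/\partial q_n$ for all $n<M$.
\end{lemma}

\begin{proof}
Subtracting consecutive equations in (\ref{back}) gives
\[
d_n'=\lambda_nd_{n+1}-(1+\lambda_{n-1})d_n+\frac{n-2}{n-1}d_{n-1}+\frac{u_{n-1}}{n(n-1)},\qquad d_n(0)=0 .
\]
The off-diagonal coefficients and the source are nonnegative, so $d_n\ge0$. Also $Mp_n\ge u_n$, because the tagged customer always leaves at rate at least $1/M$.

Let $\mathbf D=\mathrm{diag}(nq_n)$, and let $\mathbf A$ be the symmetric matrix of the form $\sum q_n[(n-1)(f_n-f_{n-1})^2+f_n^2]$. Then (\ref{back}) reads $\mathbf Du'=-\mathbf Au$. The Laplace transform of $\sum nq_nu_n$ is therefore $\langle\mathbf D1,(s\mathbf D+\mathbf A)^{-1}\mathbf D1\rangle$. Both matrices are linear in $q$, so the derivative of this transform with respect to $q_n$ is
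\[
n(2\hat u_n-s\hat u_n^2)-\hat u_n^2-(n-1)\hat d_n^{\,2}.
\]
Let $T_{ab}=u_a+p_a*u_b$, where $*$ denotes convolution. This is the tail of the sum of independent sojourn times started at levels $a$ and $b$. Inverting the transform,
\[
\frac{\partial\Phi}{\partial q_n}=n(T_{nn}-e^{-t})-u_n*u_n-(n-1)\,d_n*d_n .
\]
Now put
\[
\Psi_{ab}=M(T_{ab}-e^{-t})-u_a*u_b=M(u_a-e^{-t})+(Mp_a-u_a)*u_b .
\]
The first expression is symmetric in $a,b$, and the second is nondecreasing in $b$. So $\Psi$ is nondecreasing in both indices. Since $T_{nn}\ge e^{-t}$, for $n<M$ we get $\partial\Phi/\partial q_n\le\Psi_{nn}\le\Psi_{M,M-1}$. At the top level $\lambda_M=0$, and (\ref{back}) says that $(M-1)d_M=Mp_M-u_M$. Hence
\[
\frac{\partial\Phi}{\partial q_M}=\Psi_{MM}-(Mp_M-u_M)*d_M=\Psi_{M,M-1}.\qedhere
\]
\end{proof}

Let $q^{(K)}$ belong to the capacity $K$ rule. By (\ref{flow}) and (\ref{feas}), a $K$-feasible rule has
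\[
q_n\le\frac{\rho^n\pi_0}{1-\pi_0}\le\frac{\rho^n}{Z_K-1}=q^{(K)}_n,\qquad n\le K .
\]
The deficits $q_n^{(K)}-q_n$ add up to the mass of $q$ above $K$. Suppose first that $q$ has a top level $M>K$. Move the mass $q_M$ continuously into the deficits. By Lemma \ref{l3} this does not increase $\Phi$, and $\Phi$ is continuous as $q_M\downarrow0$. Repeating the step we arrive at $q^{(K)}$, so $\Phi(q)\ge\Phi(q^{(K)})$.

If $q$ has infinite support, apply the same steps to its restriction to $\{1,\dots,M\}$. As $M\to\infty$ the resulting vector tends to $q^{(K)}$, and $\Phi$ of the restriction tends to $\Phi(q)$ by dominated convergence. In all cases,
\[
E[(\V-t)^+]-E[(\V^{(K)}-t)^+]\ge e^{-t}\sum_n n\big(q_n-q_n^{(K)}\big).
\]
The right side is positive unless $q=q^{(K)}$. In that case feasibility also forces all arrivals at level $0$ to be admitted, so the rule is the capacity $K$ rule. This proves Theorem \ref{t1}.

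\subsection{The case $\rho<1$}\label{section:4.3}

\paragraph{Upper bound.} A rule with a large decay rate must refuse customers when the queue lingers in a strip. The next lemma shows that, with few states, it cannot make these refusals very unlikely.

\begin{lemma}\label{l4}
Let $\rho<1$ and let $I$ be an interval of $w$ positive levels. Suppose that an $m$-state rule has $\nu\ge\theta(I)+w^{-2}$. Then, from any state $x$ with level in $I$, the probability $P$ of a refusal before $N$ leaves $I$ is at least $e^{-C_0mw}$, where $C_0$ depends only on $\rho$.
\end{lemma}

\begin{proof}
There are $d\le mw$ states with level in $I$. Let $\G$ be the generator on these states, killed at a refusal, at an exit from $I$, or when the tagged customer leaves. By Lemma \ref{l1}, all eigenvalues of $-\G$ have real part at least $\nu$. Up to the first refusal the level follows the free walk, so
\begin{equation}\label{trace}
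0\le\tr e^{t\G}\le m\tr e^{t\B_I}.
\end{equation}

Write $\theta=\theta(I)$, so that $0<\theta<1$. Let $\B_Ih=-\theta h$ with $h>0$ on $I$ and $h=0$ elsewhere. By (\ref{matB}), neighboring values of $h$ in $I$ have ratio at most $4/\rho$. We normalize so that $(\rho/4)^w\le h\le1$ on $I$. Viewed as a function of the state, $h$ satisfies $\G h=-\theta h-r$, where $r(n,i)$ is $h(n+1)$ times the refusal rate in state $(n,i)$. For real $z<\nu$ define
\[
F(z)=\big[(-\G-z)^{-1}r\big](x)=\int_0^\infty e^{zt}(e^{t\G}r)(x)\,dt,\qquad \Delta(z)=\det(-\G-z).
\]
Then $F$ is nonnegative and nondecreasing, $F(0)\le P$, and $F(\theta)=h(x)$. Also $\Delta$ is positive and decreasing, since
\begin{equation}\label{logdet}
-\frac{\Delta'(z)}{\Delta(z)}=\int_0^\infty e^{zt}\tr e^{t\G}\,dt .
\end{equation}

By Cramer's rule $F\Delta$ is a polynomial of degree less than $d$. On $[-1,0]$ it lies between $0$ and $P\Delta(-1)$. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded outside that interval by the modulus of the Chebyshev polynomial of degree $d$ \cite{RIV}, and so by $6^d$ on $[1,3]$. After the substitution $z\mapsto1+2z$ this yields
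\begin{equation}\label{cheb}
(\rho/4)^w\le F(\theta)\le6^d\,P\,\frac{\Delta(-1)}{\Delta(\theta)} .
\end{equation}

It remains to bound the ratio of determinants. Put $z_1=\theta-w^{-2}>-1$. Every eigenvalue of $-\G$ is at distance at least $w^{-2}$ from $\theta$, so $\Delta(z_1)/\Delta(\theta)\le2^d$. Let $\Delta_I(z)=\det(-\B_I-z)$. Integrating (\ref{logdet}) over $[-1,z_1]$ and using (\ref{trace}),
\[
\frac{\Delta(-1)}{\Delta(z_1)}\le\Big(\frac{\Delta_I(-1)}{\Delta_I(z_1)}\Big)^m .
\]
The eigenvalues of $1-\B_I$ are positive with mean $2+\rho$, so $\Delta_I(-1)\le3^w$. The inverse of the symmetrized form of $-\B_I-z_1$ has norm $w^2$, and its off-diagonal corner entry (its only entry if $w=1$) is $\prod\beta_n/\Delta_I(z_1)$. Hence $\Delta_I(z_1)\ge w^{-2}(\rho/2)^{w/2}$. Altogether $\Delta(-1)/\Delta(\theta)\le C^{mw}$, and (\ref{cheb}) gives the lemma.
\end{proof}

Suppose that a $K$-feasible rule satisfies the hypothesis of Lemma \ref{l4} for $I=\{a,\dots,a+w-1\}$. The free walk started at $1$ reaches $a$ before $0$ with probability at least $(1-\rho)\rho^a$. With at least this probability, a busy period contains a refusal or reaches level $a$. So each busy period contains a refusal with probability at least $(1-\rho)\rho^ae^{-C_0mw}$, whatever its initial state.

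Busy periods start at rate at least $\rho(\pi_0-\epsilon)$. Since $\pi_0\ge1-\rho$ and $\epsilon\le\rho^K$, for large $K$ we get
\[
\rho^K\ge\epsilon\ge\tfrac12(1-\rho)^2\rho^ae^{-C_0mw}.
\]
This fails for $a=K-C_1mw$, if the integer $C_1=C_1(\rho)$ is large enough. For that $a$, then, $\nu<\theta(I)+w^{-2}$. With $\kappa=m$, (\ref{strip}) gives
\begin{equation}\label{upper}
\nu^*(K,m)\le\gamma+\frac{\sqrt\rho}{K}+C\Big(\frac{\kappa w}{K^2}+\frac1{w^2}\Big)
\qquad\text{for integers }1\le w\le\frac{K}{2C_1\kappa}.
\end{equation}
Let $w_*=\min\{(K^2/\kappa)^{1/3},K/\kappa\}$ and take $w=\lfloor w_*/(2C_1)\rfloor$. If $w\ge1$, the last term in (\ref{upper}) is $O(w_*^{-2})$. If $w=0$, then $w_*$ is bounded and the same estimate follows from $\nu^*\le1$. This is the upper bound in (\ref{main<}).

\paragraph{The counting rule.} Fix integers $L,w\ge1$ and $m\ge2$, and call level $L+jw$ the $j$th \emph{mark}, for $j\ge0$. The rule is as follows.
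\begin{itemize}
\item While $J<m-1$, all arrivals are admitted, and $J$ increases by one whenever $N$ jumps onto a mark whose index differs in parity from $J$.
\item When $J=m-1$, an arrival is admitted only if $N<L+w$.
\item $J$ is reset to $0$ when the queue empties.
\end{itemize}
Thus $J$ counts the moves between adjacent marks made since the busy period first reached level $L$, and $N\le L+(m-1)w$.

During a sojourn $J$ cannot decrease, so the generator with a tagged customer is block triangular. For $J<m-1$ the diagonal blocks are matrices $\B_I$. Here $I$ is either $\{1,\dots,L+w-1\}$ or the set $I_j$ of the $2w-1$ levels strictly between marks $j-1$ and $j+1$, with $1\le j\le m-2$. For $J=m-1$ the blocks are $\B(L+w,\rho)$ and scalars $-1$. The first kind of block is a principal submatrix of $\B(L+w,\rho)$, and $\nu_0\le1$. So for $\rho\le1$, by Lemma \ref{l2} and (\ref{strip}),
\begin{equation}\label{countnu}
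\nu\ge\min\Big\{\nu_0(L+w,\rho),\,\min_j\theta(I_j)\Big\}\ge\gamma+\sqrt\rho\,\min\Big\{\frac1{L+w},\ \frac1{L+mw}+\frac1{w^2}\Big\}.
\end{equation}

Now let $\rho<1$. To contain a refusal, a busy period must first reach $L$, which has probability at most $\rho^{L-1}$. It must then make $m-1$ moves between marks, and one further move up if these end at mark $0$. There are fewer than $2^m$ such patterns. Each has at least $\lceil m/2\rceil$ moves up, and each move up has conditional probability at most $\rho^w$.

After the first refusal, the rest of the busy period has mean at most $(L+mw)/(1-\rho)$. The conditional mean number of refusals is thus at most $1+\rho(L+mw)/(1-\rho)\le(L+mw)/(1-\rho)$. Busy periods start at rate at most $\rho$, so
\begin{equation}\label{counteps}
\epsilon\le\frac{L+mw}{1-\rho}\,2^m\rho^{L-1+w\lceil m/2\rceil}.
\end{equation}
The rule is $K$-feasible if this is at most $(1-\rho)\rho^K$.

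\paragraph{Lower bound.} For $m\le2$ we use Lemma \ref{l2}. For $3\le m\le\sqrt K$ we take
\[
w=\big\lfloor\tfrac12(K^2/m)^{1/3}\big\rfloor,\qquad L+w=K-\lceil mw/8\rceil .
\]
For large $K$ we have $w\ge\sqrt K/4$, $mw\le K/2$ and $L\ge1$. Since $\lceil m/2\rceil-1\ge m/4$, (\ref{counteps}) gives $\epsilon\le CK\rho^K(2\rho^{w/8})^m=o(\rho^K)$, so the rule is $K$-feasible. Since $w^{-2}\ge8mw/K^2$, both entries of the last minimum in (\ref{countnu}) are at least $1/K+mw/(8K^2)$. This is the required bound.

For larger $m$ we take, again with $\kappa=m$,
\begin{equation}\label{large}
L=w=\lceil AK/\kappa\rceil ,
\end{equation}
where the constant $A\ge8$ satisfies $2\rho^{A/4}\le1$. Then (\ref{counteps}) gives $\epsilon\le CK\rho^{mw/4}\le CK\rho^{2K}$, so the rule is $K$-feasible. If $3A\sqrt K\le\kappa\le K$, then (\ref{countnu}) gives
\begin{equation}\label{largenu}
\frac{\nu-\gamma}{\sqrt\rho}\ge\frac1{w^2}\ge\frac{\kappa^2}{4A^2K^2}\ge\frac1K+\frac{\kappa^2}{8A^2K^2}.
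\end{equation}
In the remaining range $\sqrt K<\kappa<3A\sqrt K$, the right side of (\ref{main<}) is of order $1/K$, and the bound follows from monotonicity in $m$. This proves (\ref{main<}).

For (\ref{three}) take $m=3$, $w=\lfloor0.87K^{2/3}\rfloor$ and $L=K-2w+\lceil\log^2K\rceil$. By (\ref{counteps}) the rule is $K$-feasible for large $K$. By (\ref{airy}) and (\ref{cos}),
\begin{align*}
\nu_0(L+w,\rho)&=\gamma+\frac{\sqrt\rho}K+\frac{\sqrt\rho}{K^{4/3}}\big[|r_0|+0.87+o(1)\big],\\
\theta(I_1)&\ge\gamma+\frac{\sqrt\rho}K+\frac{\sqrt\rho}{K^{4/3}}\Big[\frac{\pi^2}{4(0.87)^2}+o(1)\Big].
\end{align*}
The two constants are $3.208\ldots$ and $3.259\ldots$, so the first inequality in (\ref{countnu}) completes the proof of Theorem \ref{t2}.

\subsection{The case $\rho>1$}\label{section:4.4}

Consider the two-state rule that admits everyone until $N=M$, and then refuses everyone until the queue is empty. Its diagonal blocks are $\B_{\{1,\dots,M-1\}}$ and scalars $-1$, so $\nu\ge\min\{\gamma,1\}$ by (\ref{strip}). A busy period reaches $M$ with probability at least $1-1/\rho$, and then lasts a further mean time $M$. Idle periods have mean $1/\rho$, so $1/\pi_0\ge1+(\rho-1)M$. The rule is therefore $K$-feasible for $M=\lceil\rho^{K+1}/(\rho-1)^2\rceil$. This proves (\ref{main>}).

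For (\ref{cost>}) we may assume that $\delta=(\nu-1/L)/2$ is positive. Let $\G$ be the generator of $X$ restricted to the states above level $L$, of which there are at most $mM$. By Lemma \ref{l1}, the eigenvalues of $-\G$ have real part at least $\delta$. The mean time spent in a state $y$ before $\tau_L$ is largest when the chain starts at $y$. Hence
\[
E_x[\tau_L]\le\tr(-\G)^{-1}\le mM/\delta .
\]
Excursions above $L$ start at rate $\pi_{L+1}$, and $\pi_n\le\rho^n/Z_K$ for all $n$. So
\[
\frac{\rho^K}{Z_K}\le1-\frac{Z_L}{Z_K}\le\sum_{n>L}\pi_n\le\frac{\rho^{L+1}}{Z_K}\,\frac{mM}{\delta},
\]
which is (\ref{cost>}). The choice $L=K-\lceil\log_\rho(mMK^2)\rceil$ gives the last claim of Theorem \ref{t3}.

\subsection{The case $\rho=1$}

Now $\gamma=0$, the sequence $\pi_n$ is nonincreasing, and feasibility means $1/\pi_0\ge K+1$. The level is a supermartingale while it is positive.

\paragraph{Upper bound.} The following lemma takes the place of Lemma \ref{l4}.

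\begin{lemma}\label{l5}
Let $\rho=1$ and let $L,w\ge1$ be integers. If an $m$-state rule has $\nu>1/L+512/w^2$, then $1/\pi_0\le L+1+91\sqrt m\,w$.
\end{lemma}

\begin{proof}
\emph{Step 1: a contracting function.} Put $\delta=256/w^2$. By Lemma \ref{l1}, $f(x)=E_x[e^{\delta\tau_L}]$ is finite at all states of level at least $L$. We again use the marks $L+jw$. From a state $x$ on mark $j\ge1$, let $\sigma$ be the hitting time of the marks $j\pm1$, and let $\xi=\pm1$ be the change of index. We call $x\to X(\sigma)$ a \emph{step}. By the supermartingale property, $\Pr_x[\xi=1]\le1/2$.

If $\xi=1$, then $\sigma$ is at least the time $H$ that the free walk needs to rise by $w$. Kolmogorov's inequality gives $\Pr[H\le t]\le2t/w^2$, so $E[e^{-\delta H}]\le2/(\delta w^2)=1/128$. Consequently
\[
E_x[e^{-\delta\sigma}16^{\xi}]\le\frac{16}{128}+\frac1{16}<\frac14 .
\]
Define $g(x)=4^jf(x)^{1/2}$ on mark $j$. Since $f(x)=E_x[e^{\delta\sigma}f(X(\sigma))]$, the Cauchy--Schwarz inequality gives
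\begin{equation}\label{contract}
E_x[g(X(\sigma))]\le g(x)/2 .
\end{equation}

\emph{Step 2: moving mass.} This step adapts \cite[Lemma 5.10]{OVER}, with (\ref{contract}) supplying an order for the moves. Let $R=\lceil12\sqrt m\rceil$. Start the chain of steps at any state on a mark $j_0\ge R$, and stop it at the marks $j_0\pm R$. Relabel the marks as heights $0,\dots,2R$.

List the states of heights $1,\dots,2R-1$ as $x_1,\dots,x_d$ in nonincreasing order of $g$. Here $d\le2Rm$. Let $T_k$ be the number of steps until the chain is first outside $\{x_1,\dots,x_k\}$, so that $T_0=0$ and the chain stops at $T_d$. Let $\mu_k$ be its law at $T_k$, and put $a_k=\mu_{k-1}(x_k)$. We have $T_k>T_{k-1}$ only if the chain is at $x_k$ at time $T_{k-1}$. From $x_k$, the probability that $g\ge g(x_k)$ after $i$ steps is at most $2^{-i}$, by (\ref{contract}). Hence $E[T_k-T_{k-1}]\le2a_k$.

For a law $\mu$, let $U_j$ be its mass at heights $\ge j$, and define $\mathcal E(\mu)=\sum_{j=1}^{2R}U_j^2$. Then $\mathcal E(\mu_0)=R$. Suppose that an amount $a$ of the mass at a state of height $j$ takes a step, which goes up with probability $p\le1/2$. Then $U_j$ falls by $(1-p)a$ and $U_{j+1}$ rises by $pa$. The change in $\mathcal E$ is largest for $p=1/2$, so it is at most
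\[
-a(U_j-U_{j+1})+a^2/2\le-a^2/2 .
\]
The law $\mu_k$ is the limit of a sequence of such operations applied to $\mu_{k-1}$, the first of which has $a=a_k$. Therefore $\sum a_k^2\le2R$, and
\[
E[T_d]\le2\sum_{k=1}^da_k\le2\sqrt{2Rd}\le4R\sqrt m .
\]
The function $((j-R)^+)^2$ of the height $j$ has mean increment at most $1$ per step. So the chain stops at the top with probability at most $E[T_d]/R^2\le1/3$.

\emph{Step 3: the mean excursion above $L$.} Put $W=Rw$. By Step 2, from any state of level $L+kW$ with $k\ge1$, the level rises by $W$ before it falls by $W$ with probability at most $1/3$. From level $L+W$, the mean number of such long moves before $\tau_L$ is therefore at most $3$.

For $0<y<b$, where $y=N-L$, the function $y(2b-y)$ has drift at most $-2$ under any rule. The mean exit time from $(0,b)$ is thus at most $by$. In particular a long move has mean duration at most $2W^2$. From level $L+1$, the queue hits $L$ or $L+W$ in mean time at most $W$, and it hits $L+W$ first with probability at most $1/W$. So an excursion above $L$ has mean length at most $W+6W^2/W=7W$.

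These excursions start at rate $\pi_{L+1}\le\pi_0$. Hence $1=\sum\pi_n\le\pi_0(L+1+7W)$, and $W\le13\sqrt m\,w$.
\end{proof}

Let $93\sqrt m\,w\le K/2$ and $L=K-\lceil92\sqrt m\,w\rceil$. By Lemma \ref{l5}, a $K$-feasible rule has $\nu\le1/L+512/w^2$. This gives (\ref{upper}) with $\kappa=\sqrt m$ and $C_1=93$. The choice of $w$ made there yields the upper bound in (\ref{main=}).

\paragraph{Lower bound for $m\le K$.} For $m<1000$ we use Lemma \ref{l2}. For larger $m$ we use a counter of leaky bucket type, which fills while the level is high and drains while it is low. Take integers $R\ge1$ and $L\ge3R$ with $y=R^3/L^2\ge1$. Put $\alpha=R/L^2$ and $\ell=\lceil8y\rceil$. The memory takes the values $0,\dots,\ell$, and the rule is as follows.
\begin{itemize}
\item A Poisson clock of rate $4\alpha$ raises $J$ by one if $N>L$ and $J<\ell$.
\item A Poisson clock of rate $\alpha$ lowers $J$ by one if $N\le L-R$ and $J>0$.
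\item An arrival is refused if $N=L+R$, or if $J=\ell$ and $N\ge L$.
\end{itemize}

We first show that $\nu\ge1/L$. Let $\G$ be the generator with a tagged customer, who leaves at rate $1/n$. Define
\[
f(n,i)=2^{-i}\quad(i<\ell),\qquad f(n,\ell)=2^{-\ell}\big[1+2\alpha(n-L)^+\big]\le\tfrac32\,2^{-\ell}.
\]
We bound the terms of $\G f$ other than the killing term $-f/n$.
\begin{itemize}
\item For $n\le L-R$ they total at most $\alpha f$, while $1/n\ge1/L+\alpha$.
\item For $L-R<n\le L$ they vanish, while $1/n\ge1/L$.
\item For $n>L$ they total at most $-\alpha f$, while $1/n\ge1/L-\alpha$. Indeed, if $i<\ell$ the first clock multiplies $f$ by at most $3/4$. If $i=\ell$, departures contribute $-2\alpha2^{-\ell}(n-1)/n$, and $n\ge4$.
\end{itemize}
So $\G f\le-f/L$, and $\nu\ge1/L$.

We next bound $\pi_0$. Refusals at level $n$ occur at rate $\pi_n-\pi_{n+1}$. These rates sum to $\pi_0$, and $\sum n(\pi_n-\pi_{n+1})=1-\pi_0$. Thus $1/\pi_0-1$ is the mean level at a refusal. All refusals occur at levels $\ge L$. We claim that a fraction at least $c_1$ of them occur at level $L+R$, for an absolute constant $c_1\in(0,1)$. This will give
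\begin{equation}\label{meanlevel}
1/\pi_0\ge1+L+c_1R .
\end{equation}

Divide time into cycles, in each of which $N$ goes from $L-2R$ to $L$ and back. Within a cycle there are no refusals before $L$ is reached. After that, $N$ plus the number of refusals is a martingale, so a cycle contains $2R$ refusals on average. Consider the following four events.
\begin{enumerate}
\item For the first $18R^2$ time units of the cycle, the free walk stays at distance less than $R$ from its starting point.
\item In the same period the second clock rings at least $\ell$ times.
\item In the $R^2$ time units after $N$ reaches $L$, the first clock rings fewer than $\ell$ times.
\item In that period the free walk rises by $2R$ before it has fallen $R$ below its running maximum.
\end{enumerate}
The numbers of rings in events 2 and 3 are Poisson with means $18y$ and $4y$, and $8y\le\ell\le9y$. By the Chebyshev and Markov inequalities, both events have probability at least $1/2$. Events 1 and 4 have positive probability for each $R$, and by Donsker's theorem these probabilities are bounded below uniformly in $R$. The clocks are independent of the walk. By the strong Markov property, all four events occur with probability at least some absolute constant $2c_1$, whatever the initial memory state.

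On events 1 and 2, $J=0$ when $N$ reaches $L$. On events 3 and 4, $J$ then stays below $\ell$ and $N$ stays above $L-R$ until $R$ customers have been refused at level $L+R$. So a cycle contains on average at least $2c_1R$ refusals at that level. The ergodic theorem gives the claim.

For $1000\le m\le K$ take $R=\lfloor(mK^2)^{1/3}/8\rfloor$ and $L=K-\lfloor c_1R\rfloor$. Then $L\ge7K/8\ge3R$, and for large $K$ we have $m/1000\le y\le m/392$. So $y\ge1$, and the rule has $\ell+1\le m$ states. It is $K$-feasible by (\ref{meanlevel}), and
\[
\nu\ge\frac1L\ge\frac1K+\frac{\lfloor c_1R\rfloor}{K^2}\ge\frac1K+c\,\frac{m^{1/3}}{K^{4/3}} .
\]

\paragraph{Lower bound for $m>K$.} We use the counting rule with the parameters (\ref{large}) and $\kappa=\sqrt m$. The marks are then the positive multiples of $w$. A busy period reaches level $w$ with probability $1/w$. After that, $N$ follows the free walk for $\min\{m-1,H\}$ moves between adjacent multiples of $w$, where $H$ is now the hitting time of $0$ for a simple random walk started at $1$. Each move has mean duration $w^2/2$, and $\Pr[H\ge k]\ge c/\sqrt k$. So the mean busy period, which equals $1/\pi_0-1$, is at least $cw\sqrt m\ge cAK$.

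The rule is therefore $K$-feasible if $A$ is a large enough constant. The bound (\ref{largenu}) applies for $3A\sqrt K\le\kappa\le K$, and monotonicity in $m$ covers $\sqrt K<\kappa<3A\sqrt K$. This completes the proof of Theorem \ref{t4}.

\section{Numerical examples}\label{section:5}

The effects of balking and of memory can both be seen in a very small system. Table \ref{table:1} compares three rules for $\rho=1$, each with loss probability $1/3$. The first has capacity $K=2$, and decay rate $(3-\sqrt3)/2$. The second admits with probabilities $1,\frac23,\frac12,0$ at levels $0,1,2,3$. Its decay rate is the smallest root of $18z^3-75z^2+90z-29$. The third is the two-state rule of subsection \ref{section:4.4} with $M=3$, whose decay rate is $\min\{1,2-1/\sqrt2\}=1$.

\begin{table}[h]
\centering
\caption{Three rules with $\rho=1$ and $\epsilon=1/3$.}\label{table:1}
\vspace{3mm}
\begin{tabular}{|l||c|c|c|c|}\hline
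Rule & $m$ & $(\pi_0,\pi_1,\pi_2,\pi_3)$ & $E[\V]$ & $\nu$\\\hline
Capacity $2$ & 1 & $(1/3,\,1/3,\,1/3,\,0)$ & $3/2$ & $0.634$\\\hline
Balking & 1 & $(1/3,\,1/3,\,2/9,\,1/9)$ & $5/3$ & $0.518$\\\hline
Close at $3$ until empty & 2 & $(1/3,\,1/3,\,2/9,\,1/9)$ & $5/3$ & $1$\\\hline
\end{tabular}
\end{table}

The last two rules have the same queue length distribution. Without memory this distribution gives a heavier tail than the capacity limit, as Theorem \ref{t1} predicts. With one bit it gives the largest decay rate possible.

For a larger example take $\rho=4$ and $K=10$, where $\nu_0=0.103413$ \cite[Table 2]{ZK13}. Here $\gamma=1$, so Theorem \ref{t3} gives $\nu^*(10,2)=1$. The rule in its proof has $M=466034$. This shows that the decay rate describes only the ultimate tail, and that in overload it should be read together with (\ref{cost>}).

\end{document}
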